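# Momentum Does Not Accelerate Sign and Spectral Descent Beyond Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum filters out the period-two oscillation of normalized gradient descent and thereby permits a larger learning rate. We show that this benefit fails in the worst case for Signum, Lion, and Muon. For every momentum setting, including Nesterov's, there is a convex $L$-smooth quadratic valley on which these methods can cycle forever at learning rate $\eta$, although the gradient norm is $\Omega(\eta L)$ everywhere. The cycle is sustained by a chain of frequency dividers, which carries the period-two oscillation to periods too long for the buffer to filter. It follows that, even under a Lipschitz Hessian and with the best constant hyperparameters, these methods need $\Theta(\epsilon^{-2})$ iterations to find an $\epsilon$-stationary point, as they do without momentum. Dimension $O(\log(1/\epsilon))$ suffices. For sign descent, a growing dimension is also necessary: in every fixed dimension, Nesterov momentum improves the exponent.

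## 1 Introduction

Signum, Lion, and Muon average past gradients and then keep only the signs or the singular vectors of the average (Bernstein et al., 2018; Chen et al., 2023; Jordan et al., 2024). Standard analyses credit this averaging with noise reduction and charge it a lag error (Cutkosky & Mehta, 2020). They give no reason to use momentum when gradients are exact.

Anonymous (2026) found such a reason for Euclidean normalization. At the edge of stability the gradient alternates, and the buffer divides the alternating part by $K_\beta=(1+\beta)/(1-\beta)$. Straight descent along a valley then remains locally stable at $K_\beta$ times the learning rate. For sign and spectral updates, that work offers a two-dimensional example and experiments, and leaves the general theory open. Its experiments suggest a difference: the measured threshold of Signum grows from 2.1 to 6.1 while $2K_\beta$ grows from 2 to about 49. We therefore ask:

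*Can momentum speed up deterministic sign or spectral descent by more than a constant factor?*

We study losses with Lipschitz gradient and Hessian. Acceleration is available on this class, since restarted momentum methods improve the Euclidean complexity from $\epsilon^{-2}$ to $\epsilon^{-7/4}$ (Li & Lin, 2023). The answer turns out to depend on the dimension.

Our contributions are the following.

- **No acceleration in logarithmic dimension.** With any constant learning rate and momentum parameters, Signum, Lion, and Muon need $\Omega(\Delta L/\epsilon^2)$ iterations, where $\Delta$ is the initial loss gap. The bound holds for every way of averaging the iterates, and it is attained without momentum (Theorem 3.1).
- **Acceleration in fixed dimension.** In each dimension $d$, unmodified sign descent with Nesterov momentum needs only $O(\epsilon^{-2+a})$ iterations for some $a=a(d)>0$. The Hessian may be indefinite or arbitrarily ill-conditioned (Theorem 3.2).
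- **A mechanism that defeats the buffer.** On convex quadratic valleys, every six additional coordinates cancel a factor of three in the memory of the buffer (Theorem 3.3).

Section A reviews related work, and Sections B to D contain the proofs.

## 2 A cascade model of stalling

### 2.1 Sign and spectral descent with momentum

Fix $\eta>0$ and $0\le\beta_1\le\beta<1$. With $g_k=\nabla f(x_k)$ and $\operatorname{sgn}0=0$, the method is
$$z_k=\beta_1m_{k-1}+(1-\beta_1)g_k,\qquad m_k=\beta m_{k-1}+(1-\beta)g_k,\qquad x_{k+1}=x_k-\eta\operatorname{sgn}z_k. \tag{1}$$
This is Lion without weight decay. The choices $\beta_1=0$, $\beta_1=\beta$, and $\beta_1=\beta^2$ give SignGD, Signum, and Nesterov momentum.

Put
$$\gamma=1-\beta,\qquad\theta=\frac{\beta-\beta_1}{\gamma},\qquad\Theta=1+\theta=\frac{1-\beta_1}{\gamma}.$$
The rescaled buffer $M_k=m_k/\gamma$ and the *signal* $Z_k=z_k/\gamma$ satisfy
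$$M_k=\beta M_{k-1}+g_k,\qquad Z_k=\beta_1M_{k-1}+\Theta g_k=M_k+\theta g_k-\theta\gamma M_{k-1}. \tag{2}$$
The *margin* of an orbit is $\inf_{k,i}|Z_k^i|$. The letters $c,C$ denote positive universal constants.

Norms of multilinear forms are taken over the $\ell_\infty$ unit ball. The class $\mathcal F_d(\Delta,L,\rho)$ consists of pairs $(f,x_1)$ with $f\in C^2(\mathbb R^d)$ and
$$f(x_1)-\inf f\le\Delta,\qquad\|\nabla^2f\|\le L,\qquad\|\nabla^2f(x)-\nabla^2f(x')\|\le\rho\|x-x'\|_\infty .$$
A point is $\epsilon$-stationary if $\|\nabla f\|_1\le\epsilon$ there. We write $\chi=L/\sqrt{\rho\epsilon}$.

Muon with exact orthogonalization replaces $\operatorname{sgn}$ by the factor $UV^\top$ of the reduced singular value decomposition. Its norms are the operator and nuclear norms. The loss $X\mapsto f(\operatorname{diag}X)$ inherits the constants of $f$, and on it Muon performs (1) on the diagonal. All our lower bounds therefore hold for Muon on $d\times d$ matrices, with or without Nesterov momentum.

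### 2.2 An illustrative example: a stalled pair

Following Anonymous (2026, Section C), write two coordinates as $(y+v,\,y-v)$ and call $(y,v)$ a *pair*. Let $Z^y,Z^v$ be the signals formed from $\partial_yf,\partial_vf$. The two original coordinates have signals $(Z^y\pm Z^v)/2$, which gives the following rule.

> **Pair rule.** Of $y$ and $v$, the variable with the strictly larger absolute signal takes a sign step, and the other rests. The margin of the step is $\frac12\big||Z^y|-|Z^v|\big|$.

Take $\eta=1$ and $f=\frac12y^2+bv$. The oscillation $y_k=(-1)^k/2$ with its periodic buffer has
$$|Z^y_k|=\frac{1+2\theta}{2(1+\beta)}\ge\frac\Theta4,\qquad Z^v_k=\frac b\gamma. \tag{3}$$
If $b=(1-\beta_1)/8$, then $v$ never moves. This oscillation can only hide a slope of order $1-\beta_1$, which is why momentum appears to help.

### 2.3 From period two to long periods

To hide a slope of order one, a signal must have size $1/\gamma$. A coordinate of curvature $1/n$ that reverses every $n$ steps has a signal of size $n$, so $n\asymp1/\gamma$ would suffice. Such an oscillation loses energy and must be driven. We drive it and use it in three stages.

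1. **A pump.** Two coupled pairs enter and leave the period-two oscillation at different thresholds. This hysteresis sustains an oscillation with period of order $\Theta$.
2. **A cascade.** Three shifted square waves of period $6n$ combine into one of period $2n$. One oscillator can therefore drive three slower ones without changing its own period. The relative energy loss at half-period $n$ is $O(\Theta/n+\gamma n)$, and these losses have a bounded sum over the geometric sequence of periods.
3. **A mask.** The slowest signal still crosses zero. We add a second harmonic to the signal of the downhill direction, so that it vanishes at the same times.

## 3 Provable stalling and acceleration

### 3.1 General losses: complexity

**Theorem 3.1 (No acceleration).** *Fix $\Delta,L,\rho>0$ and let $\epsilon\le\epsilon_0(\Delta,L,\rho)$. For every $\eta>0$ and $0\le\beta_1\le\beta<1$, there is $(f,x_1)\in\mathcal F_d(\Delta,L,\rho)$ with*
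$$d\le\min\Big\{C\log\chi,\ 13+6\log_3\frac1{1-\beta_1}\Big\}$$
*and the following property. When (1) is run from $m_0=0$, the convex hull of $x_1,\dots,x_T$ contains no $\epsilon$-stationary point for $T\le c\Delta L/\epsilon^2$. If $\eta\ge C\epsilon/L$, this holds for every $T$.*

SignGD with $\eta=\epsilon/L$ lowers the loss by at least $\epsilon^2/(2L)$ at each step from a point that is not $\epsilon$-stationary. The same holds for its spectral analogue. The optimally tuned complexity of both families is therefore
$$\Theta(\Delta L/\epsilon^2),$$
and momentum changes it by at most a universal factor.

The theorem also excludes every bound of the form $\operatorname{poly}(d)\,\epsilon^{-2+a}$ with fixed $a>0$. The obstruction lies in the update rule. By norm equivalence, the method of Li & Lin (2023) solves the same instances in $O(d^{7/8}\epsilon^{-7/4})=\tilde O(\epsilon^{-7/4})$ steps.

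For the upper bound, let $\hat x_k$ be the average of $x_1,\dots,x_k$ with weights proportional to those of $g_1,\dots,g_k$ in $z_k$.

**Theorem 3.2 (Acceleration in fixed dimension).** *Let $a_d=1/(5^{d+1}(d+1)!)$. Run (1) on $(f,x_1)\in\mathcal F_d(\Delta,L,\rho)$ with $m_0=0$, $\beta_1=\beta^2$, $\beta\ge3/4$, and $\rho\eta\le\gamma L$. For all $T\ge1/\gamma$,*
$$\frac1T\sum_{k=1}^T\|z_k\|_1\le\frac{2\Delta}{\eta T}+C_d\,(1-\beta)^{a_d}\,\eta L, \tag{4}$$
*where $C_d$ depends only on $d$. Consequently, for small $\epsilon$ and suitable $\eta,\beta$, some $\hat x_k$ is $\epsilon$-stationary with*
$$k=O_d\big(\Delta L\,\epsilon^{-2}\chi^{-a_d/2}\big)=O\big(\epsilon^{-2+a_d/4}\big).$$

The last term of (4) decreases with momentum, whereas the usual lag term increases with it. For $\beta_1=0$, Theorem 3.1 applies in dimension 13. Momentum thus strictly improves the exponent of sign descent in every fixed dimension $d\ge13$.

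### 3.2 Open quadratics: exact cycles

Theorem 3.1 rests on the following statement about quadratic valleys.

**Theorem 3.3 (Stalling at every momentum).** *For all $\eta,L>0$ and $0\le\beta_1\le\beta<1$, there is a convex quadratic $f$ in dimension at most $11+6\log_3\frac1{1-\beta_1}$ such that*
$$\|\nabla^2f\|\le L,\qquad\|\nabla f(x)\|_1\ge c\,\eta L\quad\text{for all }x,$$
*and (1) has a periodic orbit $(x_k,m_k)$ with positive margin.*

SignGD descends whenever $\|\nabla f\|_1>\eta L/2$. Hence no momentum setting enlarges the range of learning rates that guarantees progress from every state by more than a constant factor.

Since the margin is positive, the cycle of updates survives small changes of the initial state and of the loss, as well as small bounded gradient noise. The cycle has a nonzero initial buffer. The proof of Theorem 3.1 shows how a run enters such a cycle from $m_0=0$.

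## 4 Conclusion

Momentum suppresses the period-two oscillation of sign and spectral descent. With logarithmically many coordinates, that oscillation can feed slower ones that the buffer does not suppress, and the worst-case benefit disappears. In fixed dimension, Nesterov momentum does accelerate sign descent.

These are worst-case results for constant hyperparameters and exact normalization. The constants are unoptimized, so the theorems do not predict the gain at a practical value such as $\beta=0.95$. The exact exponent in fixed dimension remains open, as does a spectral analogue of Theorem 3.2.

## References

Anonymous. Momentum acceleration of normalized steepest descent at the edge of stability. Submitted to ICLR 2027, 2026.

B. Armstrong-Hélouvry, P. Dupont, and C. Canudas de Wit. A survey of models, analysis tools and compensation methods for the control of machines with friction. *Automatica*, 30, 1994.

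J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. "Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions. *ICML*, 2017.

L. Chen, B. Liu, K. Liang, and Q. Liu. Lion secretly solves constrained optimization: As Lyapunov predicts. *ICLR*, 2024.

X. Chen et al. Symbolic discovery of optimization algorithms. arXiv:2302.06675, 2023.

A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

E. Goles and J. Olivos. Periodic behaviour of generalized threshold functions. *Discrete Mathematics*, 30, 1980.

A. Gonon, A.-A. Muşat, and N. Boumal. Insights on Muon from simple quadratics. arXiv:2602.11948, 2026.

B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

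C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31, 2015.

J. Hermant et al. Continuized Nesterov momentum achieves the $O(\varepsilon^{-7/4})$ complexity in smooth nonconvex optimization. arXiv:2602.05504, 2026.

K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

L. Lai, T. Lin, and J. Zhang. Nonsmooth optimization via orthogonalized momentum. arXiv:2609.13677, 2026.

H. Li and Z. Lin. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. *JMLR*, 24, 2023.

N. Marumo and A. Takeda. Parameter-free accelerated gradient descent for nonconvex minimization. *SIAM Journal on Optimization*, 34, 2024.

T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos, and R. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.

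Ya. Z. Tsypkin. *Relay Control Systems*. Cambridge University Press, 1984.

K. Ushiyama and S. Sato. A restart-free accelerated algorithm for nonconvex minimization: Continuous- and discrete-time analysis. arXiv:2606.30050, 2026.

B. van der Pol and J. van der Mark. Frequency demultiplication. *Nature*, 120, 1927.

D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.

## A Related work

**Momentum in normalized descent.** The closest work is Anonymous (2026). We take from it the valley model, the rotated pair, and the period-two stall of SignGD. It proves that Signum escapes that stall within a range of learning rates, and that Euclidean normalized momentum always advances along a quadratic valley. Chen et al. (2024) give a Lyapunov function for continuous-time Lion. Our identity (12) is a discrete counterpart, and the new part of Theorem 3.2 is the bound on its defect.

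**Acceleration under a Lipschitz Hessian.** The Euclidean rate $\epsilon^{-7/4}$ was obtained up to a logarithm by Carmon et al. (2017), and without it by Li & Lin (2023). Zhou (2026) proved it optimal. Hermant et al. (2026) and Ushiyama & Sato (2026) attain it without restarts. We use the trapezoid and gradient-averaging estimates of this literature (Marumo & Takeda, 2024).

**Negative results.** Guzmán & Nemirovski (2015) give oracle lower bounds for smooth convex problems in $\ell_\infty$, with dimension at least the number of iterations. Goujaud et al. (2023) use cycles to rule out acceleration of the heavy-ball method. Gonon et al. (2026) describe lattice confinement of Muon on quadratics. Parshakova et al. (2026) and Lai et al. (2026) show that Muon can fail on nonsmooth losses. Our instances are smooth, have logarithmic dimension, and admit accelerated algorithms.

**Relay oscillations.** Symmetric threshold networks without memory have period at most two (Goles & Olivos, 1980). Prescribing switching times and then checking consistency is the method of Tsypkin (1984). Our pump resembles the hunting of integral controllers under static friction (Armstrong-Hélouvry et al., 1994). Frequency division by locking goes back to van der Pol & van der Mark (1927).

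## B Key lemma on slow oscillations

Throughout this section, $\eta=1$.

**Notation.** Sequences are extended to real arguments by linear interpolation, and $\operatorname{Lip}$ denotes the largest absolute increment. A sequence is *$n$-antiperiodic* if $s_{k+n}=-s_k$. Such a sequence satisfies $|s|\le\frac n2\operatorname{Lip}(s)$, and it is also $3n$-antiperiodic.

For an $n$-antiperiodic *pattern* $s$, there are unique $n$-antiperiodic sequences with
$$X_{k+1}=X_k-s_k,\qquad M_k=\beta M_{k-1}+X_k .$$
Let $\mathcal Rs$ be the signal (2) for $g=X$. Let $\mathcal R_0s$ be the antiperiodic sequence $M$ obtained when $\beta$ is replaced by 1.

Suppose $|s|\le1$ and $\Theta\le n\le1/\gamma$. Then $|X|\le n/2$, and $\max|M|\le\frac n2(\frac n2+\gamma\max|M|)$ gives $|M|\le n^2/2$. The increments of $M-\mathcal R_0s$ are $-\gamma M_{k-1}$. Hence (2) yields
$$\mathcal Rs=\mathcal R_0s+\theta X+e,\qquad\operatorname{Lip}(e)\le2\gamma n^2,\qquad|e|\le\gamma n^3. \tag{5}$$

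Let $s^n$ be the $n$-antiperiodic square wave equal to 1 on $\{1,\dots,n\}$, and put $d_n(k)=\operatorname{dist}(k,\frac12+n\mathbb Z)$. Summation gives $(\mathcal R_0s^n)_k=k(n+1-k)/2-n/4$ for $0\le k\le n+1$. Therefore, for all integers $k$,
$$s^n_k\,(\mathcal R_0s^n)_k\ge\tfrac n4\,d_n(k),\qquad(\mathcal R_0s^n)(k+\tfrac12)=n^2\,\Pi(k/n), \tag{6}$$
where $\Pi$ is the 1-antiperiodic extension of $t(1-t)/2$ from $[0,1]$. In particular,
$$\Pi(0)=0,\qquad\Pi(\pm\tfrac13)=\pm\tfrac19,\qquad\Pi(\pm\tfrac12)=\pm\tfrac18 .$$

**Lemma B.1 (Slow carrier).** *There is a universal constant $A$ with the following property. Let $n_0\in[A\Theta,4A\Theta]$ be even, let $J\ge0$, and suppose that $n=3^Jn_0$ satisfies $\gamma n\le A^{-2}$. Then there is a positive semidefinite quadratic form $Q$ on $\mathbb R^{3J+5}$ with $\|\nabla^2Q\|\le C$, on which (1) has an $n$-antiperiodic orbit such that:*

*(i) the margin is at least $c/n$, and $\|M_k\|_\infty+Q(x_k)\le Cn$;*

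*(ii) one coordinate $w$, the carrier, satisfies $\operatorname{Lip}(Z^w)\le C$ and $s^n_kZ^w_k\ge c\,d_n(k)$.*

*Proof.* We prescribe a pattern for each variable and let the variable follow the corresponding sequence $X$. If $H$ is the Hessian of $Q$ in these variables, the signals are $Z^i=\sum_jH_{ij}\mathcal Rs^{(j)}$, where $s^{(j)}$ is the pattern of variable $j$. We choose $H$ so that these signals reproduce the patterns. In this proof, $O(\cdot)$ hides constants independent of $A$, and $A$ is taken sufficiently large.

*Step 1: Patterns and loss.* Fix an odd integer $\mu\in[10\Theta,12\Theta]$. There are two pairs $(y_i,v_i)$, with episodes
$$E_1=\{1,\dots,\mu+1\},\qquad E_2=\{2,\dots,\mu\}.$$
Their patterns are $n_0$-antiperiodic. On $E_i$, the pattern of $y_i$ is $(-1)^{k-1}$ and $v_i$ rests. Between $E_i$ and $E_i+n_0$, the pattern of $v_i$ is $+1$ and $y_i$ rests.

The remaining variables are single coordinates $w_0,\dots,w_J$ and $w_1^\pm,\dots,w_J^\pm$. Put
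$$n_j=3^jn_0,\qquad t_0=n_0/2,\qquad t_j=t_{j-1}+n_{j-1}/2 .$$
The pattern of $w_j$ is $s^{n_j}$ delayed by $t_j$. The pattern of $w_j^\pm$ is $s^{n_j}$ delayed by $t_j\pm n_{j-1}$. Checking the three thirds of a half-period gives
$$s^{3r}_k-s^{3r}_{k-r}-s^{3r}_{k+r}=s^r_k .$$
Thus $w_j-w_j^+-w_j^-$ has the faster pattern $s^{n_{j-1}}$, delayed by $t_j$. Define
$$Q=\frac{(y_1+y_2)^2}2+\frac{\sigma_1v_1^2+\sigma_2v_2^2}{n_0}+\frac{\frac12w_0^2+\alpha_0w_0v_2}{An_0}+\sum_{j=1}^J\frac{Q_j}{An_j},$$
$$Q_j=\frac{w_j^2+(w_j^+)^2+(w_j^-)^2}2-\alpha_jw_{j-1}(w_j-w_j^+-w_j^-)+w_j(\nu_j^+w_j^+-\nu_j^-w_j^-).$$
Level $j+1$ acts on level $j$ only through the faster combination. Every signal at level $j$ is therefore $n_j$-antiperiodic.

*Step 2: The cascade.* For each single coordinate with delay $t$, we require its signal to vanish at $t+\frac12$. Put $\xi_j=\Theta/n_j+\gamma n_j$. Summing two geometric series gives $\sum_j\xi_j\le3/A$.

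Set $\alpha_{J+1}=0$. By (5) and (6), the three equations at level $j\ge1$, multiplied by $A/n_j$, read
$$\frac{\nu_j^\pm}9-\frac{\alpha_j}{72}=O(\xi_j),\qquad\frac{\alpha_{j+1}}{24}-\frac{\alpha_j}{72}-\frac{\nu_j^++\nu_j^-}9=O(\xi_j). \tag{7}$$
Each right side is an affine function of $\alpha_j,\nu_j^\pm,\alpha_{j+1}$ whose coefficients are all $O(\xi_j)$. The left sides form an invertible linear map of $(\alpha_j,\nu_j^+,\nu_j^-)$. Hence, if $|\alpha_{j+1}|\le1$, the system has a solution of size $O(|\alpha_{j+1}|+\xi_j)$.

Adding the three equations gives the approximate conservation law
$$\alpha_j=\alpha_{j+1}+O(\xi_j).$$
Solving downward from $j=J$ therefore gives $\alpha_j,\nu_j^\pm=O(1/A)$, uniformly in $J$.

The pattern of $v_2$ differs from $s^{n_0}$ at $O(\Theta)$ indices per half-period. Its image under $\mathcal R$ thus equals $n_0^2(\frac18+O(1/A))$ at $t_0+\frac12$. The equation for $w_0$ becomes $\alpha_0(\frac18+O(1/A))=O(1/A)$, which determines $\alpha_0=O(1/A)$.

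After removing its delay, each signal at level $j$ now has the form $(\mathcal R_0s^{n_j}+p)/(An_j)$. Here $p$ vanishes on $\frac12+n_j\mathbb Z$, and $\operatorname{Lip}(p)=O(n_j/A)\le n_j/8$. By (6),
$$s^{n_j}_kZ_k\ge\frac{d_{n_j}(k)}{8A}. \tag{8}$$
All single coordinates follow their patterns. No choice made so far depends on $\sigma_1$ or $\sigma_2$.

*Step 3: The signals of the pump.* The variables $y_1,y_2$ share the gradient $y_1+y_2$ and hence share a signal $Z^y$. This gradient equals $(-1)^{k-1}$ for $2\le k\le\mu+1$ and vanishes for $\mu+2\le k\le n_0+1$. Its antiperiodic partial sums equal $(-1)^{k-1}/2$ on the first range and $-1/2$ on the second. As in the derivation of (5), the buffer differs from these sums by $O(\gamma n_0)$. Therefore
$$Z^y_k=\begin{cases}(-1)^{k-1}(\theta+\frac12)+O(A^{-2}),&2\le k\le\mu+1,\\[2pt]-\frac12+O(A^{-2}),&\mu+2\le k\le n_0+1.\end{cases} \tag{9}$$
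On the second range, $Z^y_k=\beta_1M_{k-1}$ changes by at most $\gamma$ per step. By antiperiodicity, $Z^y_0$ and $Z^y_1$ equal $\frac12+O(A^{-2})$. So $Z^y$ has the prescribed sign throughout both episodes.

Consider $v_i$ without the coupling to $w_0$. Its position is $X_k=n_0/2-k+O(\Theta)$ for $1\le k\le n_0+1$. Its pattern is odd about $\mu/2+1$, and by uniqueness so is the image of the pattern under $\mathcal R_0$. From (5),
$$\begin{aligned}Z^{v_i}_k-Z^{v_i}_{k-1}&=\sigma_i\big(1-2k/n_0+O(1/A)\big),&&1\le k\le n_0+1,\\ Z^{v_i}_k&=\sigma_i\big(k-\tfrac\mu2-1+\theta+O(\Theta/A)\big),&&0\le k\le\mu+2.\end{aligned} \tag{10}$$
The coupling adds to $Z^{v_2}$ a term of size $O(\Theta/A)$ with increments $O(A^{-2})$.

Choose $\sigma_1,\sigma_2$ by the linear equations
$$Z^{v_1}(\tfrac12)=-Z^y(\tfrac12),\qquad Z^{v_2}(\mu+\tfrac12)=\theta+\tfrac12 .$$
Their solutions satisfy
$$\sigma_1=\frac{1+O(1/A)}{\mu+1-2\theta}\in\Big[\frac1{14\Theta},\frac1{7\Theta}\Big],\qquad\sigma_2=\frac{2\theta+1}{\mu-1+2\theta}+O(1/A)\in\Big[\frac1{15},\frac14\Big].$$
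In particular, (10) remains valid with the coupling included.

*Step 4: The pair rule.* For pair 1, the choice of $\sigma_1$ gives $Z^{v_1}_k+Z^y_k=\mp\sigma_1(\frac12+O(1/A))$ at $k=0,1$, respectively. So $v_1$ wins at $k=0$ and $y_1$ wins at $k=1$. Moreover, up to errors $O(1/A)$,
$$Z^{v_1}_2=-\tfrac12+\tfrac32\sigma_1,\qquad Z^{v_1}_{\mu+1}=\tfrac12+\sigma_1(2\theta-\tfrac12),\qquad Z^{v_1}_{\mu+2}=\tfrac12+\sigma_1(2\theta+\tfrac12).$$
The first two values have modulus at most $\theta+\frac12-\frac1{28}$, and the third is at least $\frac12+\frac1{28}$. By (9) and monotonicity, $y_1$ wins throughout $E_1$, and $v_1$ wins at $\mu+2$.

For pair 2, the choice of $\sigma_2$ makes $y_2$ win at $\mu$ and $v_2$ win at $\mu+1$, each by at least $\sigma_2/3$. Then $v_2$ also wins at $\mu+2$. Up to errors $O(\Theta/A)$,
$$Z^{v_2}_1=-\tfrac12-\big[\theta(1-2\sigma_2)+\tfrac12\sigma_2\big],\qquad Z^{v_2}_2=-(\theta+\tfrac12)+\big[\sigma_2(2\theta+\tfrac12)\big].$$
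Both brackets are at least $\Theta/30$. So $v_2$ wins at $k=1$, and $y_2$ wins throughout $E_2$.

It remains to treat $\mu+2\le k\le n_0$. By (10) and $\gamma\le A^{-3}/\Theta$, the difference $Z^{v_i}_k-|Z^y_k|$ increases on $[\mu+2,n_0/3]$ and decreases on $[2n_0/3,n_0+1]$. In between, it is at least $\sigma_in_0/5-1\ge1$. We have checked its positivity at $\mu+2$. By antiperiodicity, we have also checked it at $n_0$ for $i=1$ and at $n_0+1$ for $i=2$. Both pairs therefore follow their patterns, with margin at least $c/\Theta$.

*Step 5: Conclusion.* The part of $Q$ in the $v$ and $w$ variables is diagonally dominant, so $Q\ge0$. The sum of the absolute Hessian entries is $O(1+\sum_j1/n_j)=O(1)$. At level $j$, the buffers and the contribution to $Q(x_k)$ are $O(n_j)$, and the pump obeys the same bounds with $n_0$. This proves (i). For (ii), take $w=w_J$, shift time by $t_J$, and use (5) and (8). ∎

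From now on, $A$ is fixed.

## C Proof for quadratic loss

*Proof of Theorem 3.3.* It suffices to construct a loss $q$ for $\eta=1$ with $\|\nabla^2q\|\le C$ and $\|\nabla q\|_1\ge c$. We then take $f(x)=L\eta^2q(x/\eta)/C$.

If $\gamma\Theta=1-\beta_1>A^{-3}/4$, use the pair in (3). Its margin is at least $1/16$.

Otherwise, pick an even $n_0\in[A\Theta,2A\Theta]$. Let $J\ge0$ be maximal such that $n=3^Jn_0$ satisfies $2\gamma n\le A^{-2}$. Then $\gamma n\ge c$ and $3^J\le1/(1-\beta_1)$.

Apply Lemma B.1 to $n_0$ and to $2n_0$, on disjoint sets of coordinates. This gives a form $Q$ with a carrier $w$ of half-period $n$, and a form $Q'$ with a carrier $y$ of half-period $2n$.

Delay the first orbit by $n/2$. Then $\zeta:=-Z^w(\frac12)$ lies in $[cn,Cn]$. Since $Z^w$ has period $2n$, the sequence $Z^w+\zeta$ vanishes on $\frac12+2n\mathbb Z$.

Replace the coordinate $y$ by a pair $(y,v)$. For a small universal $\kappa\in(0,1)$, set
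$$q=Q(\dots,w+\kappa v)+Q'(\dots,y)+bv,\qquad b=\gamma\kappa\zeta\in[c,C].$$
On $v=0$, all previous signals are unchanged. The periodic signal of $v$ is $Z^v=\kappa Z^w+b/\gamma=\kappa(Z^w+\zeta)$, so
$$|Z^v_k|\le C\kappa\,d_{2n}(k)\le\tfrac12|Z^y_k| .$$
By the pair rule, $v$ rests forever. The two orbits combine into a periodic orbit of $q$.

The derivative of $q$ in the direction $\partial_v-\kappa\partial_w$ equals $b$ everywhere, and this direction has $\ell_\infty$ norm one. Hence $\|\nabla q\|_1\ge b$. The dimension is $6J+11$. ∎

In both cases, the orbit has $v=0$ and margin at least $c\gamma$. Along it, $\|M_k\|_\infty$ and the quadratic part of $q$ are at most $C/\gamma$.

## D Proof for general loss

### D.1 Proof of the lower bound

Two difficulties remain. The run must start from a zero buffer, and the loss gap must stay bounded as $\beta\to1$. We handle both with an extra coordinate that acts as a clock.

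Fix a smooth, odd, nondecreasing function $S$ with $S(t)=t$ on $[-1,1]$ and $|S|\le2$, which is constant on $[2,\infty)$.

**Lemma D.1 (Trap from a zero buffer).** *For every $P\ge1$ and $0\le\beta_1\le\beta<1$, there is a smooth loss $F$, together with an initial point, such that:*

*(i) the dimension is at most $\min\{C\log(2P),\,13+6\log_3\frac1{1-\beta_1}\}$;*

*(ii) $\|\nabla^2F\|\le C$, $\|\nabla^3F\|\le CP^{-2}$, and the initial gap is at most $CP^3\log(2P)$;*

*(iii) for the run with $\eta=1$ and $m_0=0$, we have $\|\nabla F\|_1\ge c$ on the convex hull of all iterates.*

*Proof. Step 1: A driven orbit.* We first construct
$$q(x,t)=Q(x)+b_1(t)v_1+b_2(t)v_2,$$
where each $v_i$ now denotes the second variable of a pair that is to be kept at rest. We require three properties.

- (P1) The quadratic form $Q$ is positive semidefinite, with $\|\nabla^2Q\|\le C$. Also $|b_i^{(r)}|\le CP^{-r}$ for $0\le r\le3$, and $\|\nabla_xq\|_1\ge c$ everywhere.
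- (P2) With gradients $\nabla_xq(x_k,k)$, the method has an orbit $(\bar x_k,\bar M_k)$ on which $v_1=v_2=0$. Its margin is at least $c/P$, and $\|\bar M_k\|_\infty+Q(\bar x_k)\le CP$.
- (P3) For all $i\le k$, $\big\|\sum_{j=i}^k\beta^{k-j}\bar M_j\big\|_\infty\le CP^2$.

If $\gamma P\ge A^{-2}/3$, use the loss of Section C, with a single constant slope. All three properties follow from $1/\gamma\le CP$.

In the remaining cases the slope rotates. For $0<\omega\le1$, we have $|1-\beta e^{-\mathrm i\omega}|\ge\sin\omega\ge\omega/2$. By (2), a sinusoidal gradient of amplitude $b$ and frequency $\omega$ has a sinusoidal buffer of amplitude at most $2b/\omega$. Its signal has amplitude at most $b(\Theta+2/\omega)$. Below, $b$ is a small universal constant.

If $P\le2A\Theta$, take two pairs with
$$Q=\tfrac12(y_1^2+y_2^2),\qquad(b_1,b_2)=b\,(\cos(t/P),\sin(t/P)).$$
Let each $y_i$ oscillate as in (3). Then $|Z^{v_i}|\le\Theta/8$, so both $v_i$ rest.

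Otherwise, apply Lemma B.1 with $n_0\le2A\Theta$ and $n\in[P,3P]$. Take two copies, delay the second by $n/2$, and replace their carriers by pairs $(y_i,v_i)$. Set
$$b_1(t)=b\sin(\pi t/n+\varphi),\qquad b_2(t)=b_1(t-n/2).$$
Choose $\varphi$ so that $Z^{v_1}_k$ is a multiple of $\sin(\pi(k-\frac12)/n)$. Then $|Z^{v_1}_k|\le Cb\,d_n(k)\le\frac12|Z^{y_1}_k|$, and likewise for the second pair.

In both rotating cases, $b_1^2+b_2^2=b^2$ and $Q$ does not depend on $v_1,v_2$. This gives the gradient bound in (P1). Each component of $\bar M$ is $O(P)$ and is built from sinusoids and antiperiodic sequences of half-period $O(P)$. Its partial sums are therefore $O(P^2)$, and summation by parts gives (P3).

*Step 2: The loss.* Let $D=BP^3$ with $B$ a large universal constant. Define
$$\lambda(t)=\frac1{1+D^2e^{-t/D}},\qquad\tilde q=D^2S(Q/D^2)+\sum_ib_i(t)\,P\,S(v_i/P).$$
Then $\lambda'=\lambda(1-\lambda)/D$, $|\lambda''|\le\lambda'/D$, and $\lambda(t)\le2D^{-2}$ for $t\le2$. Put
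$$x_1=\bar x_2+\operatorname{sgn}\bar M_1,\qquad h=\lambda(2)\bar M_1-\lambda(1)\nabla_xq(x_1,1).$$
We have $\|h\|_1\le CP^2/D^2\le1/D$. Fix a smooth function $\psi$ compactly supported in $(0,2)$, with $\psi(1)=1$. Treating $t$ as a coordinate, set
$$F(x,t)=\lambda(t)\tilde q(x,t)-D\log\lambda(t)+\psi(t)\sum_ih^i\,S(x^i-x_1^i).$$
The initial point is $(x_1,1)$. The dimension is at most $6J+13$ when Lemma B.1 is used, and at most 5 otherwise. This gives (i).

Since $\|\nabla Q\|_1\le C\sqrt Q$, the two parts of $\tilde q$ have $r$-th derivatives $O(D^{2-r})$ and $O(P^{1-r})$ for $0\le r\le3$. The product rule gives the derivative bounds in (ii). The gap bound follows from $F\ge-CP$ and $F(x_1,1)=O(D\log D)$.

On the convex hull of $x_1,\bar x_2,\bar x_3,\dots$, we have $Q\le CP$ and $|v_i|\le1$. Hence $\tilde q$ and $q$ agree there, together with their gradients.

*Step 3: The run.* We claim that the $k$-th iterate is $(\bar x_k,k)$ for every $k\ge2$.

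At the initial point, $\partial_tF<0$. At $(\bar x_k,k)$,
$$\partial_tF=(1-\lambda)\big(\lambda Q(\bar x_k)/D-1\big)<0 .$$
So the clock advances by one at each step along the claimed path.

The first $x$-gradient is $\lambda(2)\bar M_1$. Hence $M_1=\lambda(2)\bar M_1$ and $x_2=\bar x_2$. Suppose the claim holds through index $k\ge2$, and put $e_j=M_j-\lambda(j+1)\bar M_j$. Then $e_1=0$, and (2) gives
$$e_j=\beta e_{j-1}-\big(\lambda(j+1)-\lambda(j)\big)\bar M_j,\qquad Z_k=\lambda(k)\bar Z_k+\beta_1e_{k-1}.$$
Up to time $k$, the increments of $\lambda$ have size and total variation $O(\lambda(k)/D)$. Summation by parts with (P3) therefore yields
$$\|e_{k-1}\|_\infty\le\frac{CP^2\lambda(k)}D=\frac{C\lambda(k)}{BP}.$$
For large $B$, this is below the margin $c\lambda(k)/P$. Thus $\operatorname{sgn}Z_k=\operatorname{sgn}\bar Z_k$, which completes the induction.

*Step 4: The convex hull.* On the hull of the iterates, $\partial_tF\le-\frac34+C\lambda$, with $C$ independent of $B$. If $\lambda\le1/(4C)$, then $|\partial_tF|\ge\frac12$. Otherwise $t>2$, so $\psi(t)=0$ and $\|\nabla_xF\|_1=\lambda\|\nabla_xq\|_1\ge c$. This proves (iii). ∎

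*Proof of Theorem 3.1.* Put $\ell=\sqrt{\epsilon/\rho}$, and let $B'$ be a large universal constant.

*Small steps: $\eta\le B'\epsilon/L$.* Take $f(x)=-2\epsilon R\,S(x/R)$ with $R=\Delta/(4\epsilon)$ and $x_1=0$. This instance lies in the class for small $\epsilon$. The first $R/\eta\ge\Delta L/(4B'\epsilon^2)$ iterates lie in $[0,R]$, where $|f'|=2\epsilon$.

*Intermediate steps: $B'\epsilon/L\le\eta\le B'\ell$.* Apply Lemma D.1 with $P=B'\ell/\eta\in[1,\chi]$. Set $f(x)=\Lambda\epsilon\eta F(x/\eta)$, where the universal constant $\Lambda$ makes $\|\nabla f\|_1\ge2\epsilon$ on the hull. The two derivative bounds become
$$C\Lambda\epsilon/\eta\le L,\qquad C\Lambda\epsilon/(\eta P)^2\le\rho,$$
and both hold for large $B'$. The gap is $O(\epsilon\ell\chi^2\log\chi)=O(L^2\rho^{-3/2}\epsilon^{1/2}\log\chi)$, which is below $\Delta$ for small $\epsilon$.

*Large steps: $\eta\ge B'\ell$.* Choose $R\in[B'\ell/(4\pi),B'\ell/(2\pi)]$ with $\eta\in2\pi R\,\mathbb N$. Start at the origin and take
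$$f(w,t)=-2\epsilon R\sin(t/R)\big(1+\sin(w/R)\big).$$
Its $r$-th derivatives are $O(\epsilon R^{1-r})$, so it lies in the class for large $B'$ and small $\epsilon$. The iterates are $(0,(k-1)\eta)$, since the gradient at each of these points is $(0,-2\epsilon)$. On the whole line $w=0$, we have $\|\nabla f\|_1\ge2\epsilon$. ∎

### D.2 Proof of the upper bound

Replacing $f$ by $f(\eta x)/(L\eta^2)$, we may assume $\eta=L=1$ and $\rho\le\gamma$. Now $\theta=\beta\in[\frac34,1)$. In this subsection, $O(\cdot)$ may depend on $d$.

Write $u_k=\operatorname{sgn}Z_k$, $\bar g_k=(g_k+g_{k-1})/2$, and $\delta a_k=a_k-a_{k-1}$. For $k\ge2$, equation (2) and smoothness give
$$Z_k-\beta Z_{k-1}=g_k+\theta\,\delta g_k,\qquad\|\delta g_k\|_1\le1. \tag{11}$$
Coordinate $i$ *flips* at $k$ if $\delta u^i_k\ne0$. Define the energy injected at step $k$ by
$$\pi_k=\big\langle\delta u_k,\ \theta(\theta+\tfrac12)\delta g_k-(\theta-\tfrac12)Z_k+\beta(\theta+\tfrac12)Z_{k-1}\big\rangle .$$
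Take the inner product of (11) with $u_k+(\theta-\frac12)\delta u_k=u_{k-1}+(\theta+\frac12)\delta u_k$. This gives
$$\pi_k=\|Z_k\|_1-\beta\|Z_{k-1}\|_1-\langle u_{k-1},\bar g_k\rangle-(\theta+\tfrac12)\,\delta\langle u,g\rangle_k . \tag{12}$$
The computation holds coordinate by coordinate, and only flipping coordinates contribute to $\pi_k$. Thus (12) remains true when all vectors are restricted to any set that contains the flipping coordinates. The definition of $\pi_k$ also gives
$$\pi_k\le3-\frac14\sum_{i\text{ flips at }k}\big(|Z^i_k|+|Z^i_{k-1}|\big). \tag{13}$$

Set $N_0=\lfloor\gamma^{-a_d}\rfloor$ and $N_s=N_{s-1}^{5(s+1)}$. Then $N_d\le\gamma^{-1/5}$, so $\rho\le\gamma\le N_s^{-5}$ for all $s\le d$.

**Lemma D.2 (Few coordinates inject little energy).** *Let $0\le s\le d$. On any window of $N_s$ consecutive indices in which at most $s$ coordinates flip,*
$$\sum_k\pi_k\le O(N_s/N_0).$$

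*Proof.* By (13), we may assume that $N_0$ exceeds any given constant depending on $d$. We use induction on $s$. For $s=0$, every $\pi_k$ vanishes.

*Step 1: A spectral gap.* Let $s\ge1$ and $n=N_{s-1}$. Restrict all vectors to the coordinates that flip in the window. Let $H$ be the corresponding principal block of the Hessian at the start of the window. The other coordinates have constant updates, so
$$\delta g_k=-Hu_{k-1}-p+O(\rho N_s) \tag{14}$$
for a fixed vector $p=O(1)$.

The $s+1$ intervals $(n^{-5j-2},n^{-5j+3})$, $1\le j\le s+1$, are disjoint. One of them contains no eigenvalue modulus of $H$. Fix that $j$ and put $N=n^{5j}$, which divides $N_s$.

Use superscripts $\mathrm{lo}$ and $\mathrm{hi}$ for the orthogonal spectral components with eigenvalue moduli at most $n^{-2}/N$ and at least $n^3/N$. It suffices to prove the bound $O(N/N_0)$ on each subwindow of length $N$.

*Step 2: Active blocks.* Divide the subwindow into blocks of length $n$. Call a block *active* if $s$ distinct coordinates flip in it and its sum of $\pi_k$ is positive. By induction, any collection of inactive blocks contributes at most $O(N/N_0)$. We may therefore assume that an active block exists.

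In an active block, (13) shows that every flip has $|Z^i_k|+|Z^i_{k-1}|\le12n$. By (11), $g^i_k=O(n)$ at that flip. Propagating (11) in both directions, and using $\beta^{-N}=O(1)$, we obtain
$$g=O(n),\ Z=O(n^2)\ \text{ on active blocks},\qquad g=O(N),\ Z=O(N^2)\ \text{ on the subwindow}. \tag{15}$$
These bounds include the index preceding each block.

By (14), $g^{\mathrm{lo}}_k=\phi_k+O(n^{-2})$ on the subwindow, where $\phi_k$ is affine in $k$. We distinguish two cases.

*Step 3: The case $\max_k\|\phi_k\|_2\le1/n$.* Sum (12) from the start of the first active block to the end of the last. By (15), all terms other than $\langle u_{k-1},\bar g_k\rangle$ contribute $O(n^2+\gamma N^3)=O(N/n)$. The low component of the remaining term also contributes $O(N/n)$.

On the high subspace, $H^{-1}=O(N/n^3)$. Equations (14) and (15) and the symmetry of $H$ give
$$-\langle u^{\mathrm{hi}}_{k-1},\bar g^{\mathrm{hi}}_k\rangle=\tfrac12\,\delta\langle g^{\mathrm{hi}},H^{-1}g^{\mathrm{hi}}\rangle_k+\langle H^{-1}p^{\mathrm{hi}},\bar g^{\mathrm{hi}}_k\rangle+O(\rho N_sN^2).$$
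The first term telescopes to $O(N/n)$. Summing (11) and using (15) gives $\sum_k\bar g_k=O(n^2)$, so the second term also sums to $O(N/n)$. The errors sum to $O(1)$. All blocks outside this range are inactive, and the claimed bound follows.

*Step 4: The case $\max_k\|\phi_k\|_2>1/n$.* Choose a unit vector $e$ in the low subspace such that the affine sequence $r_k=\langle e,\phi_k\rangle$ exceeds $1/n$ somewhere. Put $Y_k=\langle e,Z_k-\theta g_k\rangle$. By (11) and (15),
$$\delta Y_k=r_k+O(n^{-2}).$$
Choose $C'=O(1)$ so that this error is at most $(C'-1)n^{-2}$.

The indices with $|r_k|\le C'n^{-2}$ form an interval. If it is nonempty, the slope of $r$ has modulus at least $1/(2nN)$. So this interval has length $O(N/n)$.

On each of the at most two remaining intervals, $Y$ is monotone with speed at least $n^{-2}$. Since $Y=O(n^2)$ on active blocks, these two intervals contain $O(n^4)$ indices from active blocks.

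In total, active blocks occupy $O(N/n+n^4)=O(N/n)$ indices. Each index contributes at most 3 by (13). This completes the induction. ∎

*Proof of Theorem 3.2.* Lemma D.2 with $s=d$, together with (13) on the last incomplete window, gives
$$\sum_{k=2}^T\pi_k\le O(T/N_0)+3N_d .$$
The Lipschitz Hessian gives the trapezoid estimate $\langle u_{k-1},\bar g_k\rangle\le f(x_{k-1})-f(x_k)+\rho$. Sum (12) over $2\le k\le T$, now with all coordinates. Since $\langle u_1,g_1\rangle\ge0$ and $\|Z_1\|_1\le2\|g_1\|_1$,
$$\sum_{k=1}^T\|z_k\|_1\le\sum_{k=2}^T\pi_k+2\|g_1\|_1+f(x_1)-f(x_T)+\tfrac32\|g_T\|_1+\rho T .$$
Smoothness implies $\|g_k\|_1^2\le2(f(x_k)-\inf f)$. Hence the right side is at most
$$2\Delta+4+\rho T+O(T/N_0)+3N_d\le2\Delta+O(T\gamma^{a_d})$$
for $T\ge1/\gamma$. Undoing the rescaling proves (4).

We now work in the original units. For $k\ge1/\gamma$, the weights of the gradients in $z_k$ sum to at least $1/2$. After normalization, their mean squared lag is $O(\gamma^{-2})$. Expand each $g_j$ around $\hat x_k$ and average. The linear terms cancel, leaving
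$$\|\nabla f(\hat x_k)\|_1\le2\|z_k\|_1+C\rho\eta^2/\gamma^2 .$$

Choose
$$\gamma=\chi^{-1/2},\qquad\eta=\frac{\epsilon\,\gamma^{-a_d}}{16C_dL},\qquad T=\Big\lceil\frac{32\Delta}{\eta\epsilon}\Big\rceil .$$
For small $\epsilon$, we have $\beta\ge3/4$, $\rho\eta\le\gamma L$, and $T\ge2/\gamma$. Also $C\rho\eta^2/\gamma^2=O(\epsilon\chi^{a_d-1})\le\epsilon/2$.

The right side of (4) is at most $\epsilon/8$, so some $k\in[T/2,T]$ has $\|z_k\|_1\le\epsilon/4$. The point $\hat x_k$ is then $\epsilon$-stationary, and $T=O_d(\Delta L\epsilon^{-2}\chi^{-a_d/2})$. ∎
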